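# Sharp Step-Size Limits for Gradient Tracking with Two Weight Matrices over Fixed Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient-tracking dynamics of Doostmohammadian et al. mixes the states with weights $W$ and the gradient trackers with possibly different weights $A$. Its step-size rule is $\alpha<\overline\alpha=\min\{\lambda_W,\lambda_A\}/\gamma$, where $\lambda_W,\lambda_A$ are the two algebraic connectivities. We determine how far this rule can be improved over fixed connected undirected networks, for convex costs with globally $\gamma$-Lipschitz gradients. In continuous time, the exact worst-case limit is $8(\lambda_W+\lambda_A)/\gamma$. Every smaller step-size converges, and every larger one diverges on some eight-node network with the same connectivities. For the Euler discretization with positive semidefinite mixing matrices, this limit is asymptotically exact as their spectral gaps tend to zero. We then let the two weights of every link differ by a relative amount of at most $\varepsilon$. As $\varepsilon\to0$, the worst-case continuous-time limit has order $\overline\alpha\,\varepsilon^{-2}$ in every state dimension $m\ge2$, and order $\overline\alpha\,\varepsilon^{-8/3}$ for scalar quadratic costs.

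**Note to Practitioners.** Agents that run gradient tracking exchange two messages, and the two may be weighted differently. On a fixed undirected network with convex costs and identical weights, the continuous-time dynamics is stable for every step-size. With different weights this can fail, even if the difference is small. This paper gives safe step-sizes for that situation, together with examples that show how much room is left.

## I. Introduction

Gradient tracking (GT) couples a consensus protocol on the states with a second protocol that estimates the average gradient [2]. The model in [1] lets the two protocols use different weights, and proposes the range $\alpha<\overline\alpha$ by eigenvalue perturbation [1, Section III-C]. Its main application is to weight-symmetric networks, which remain balanced after a link fails. We ask for the largest step-size that is valid on such networks.

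The sharp analyses known to us use a single weight matrix. For one symmetric Laplacian and strongly convex costs, continuous-time GT needs no step-size restriction [3]. In discrete time, exact worst-case rates are found in [5], and refined stochastic bounds in [4], [6]. The framework of [7] admits several matrices under a commutation hypothesis. The closest result for unrelated symmetric matrices is [8, Theorem 6]. For the iteration studied here, its step-size is at most the *product* of the two spectral gaps divided by $2\gamma$. It also covers indefinite mixing matrices and nonconvex local costs, which we do not.

For fixed connected undirected networks and smooth convex costs, we prove the following.

- The exact continuous-time limit is $8(\lambda_W+\lambda_A)/\gamma$ (Theorems 1 and 2). It depends on the *sum* of the connectivities and is at least $16\overline\alpha$.
- For a small relative mismatch $\varepsilon$, the worst-case continuous-time limit has order $\overline\alpha\varepsilon^{-2}$ if $m\ge2$ (Theorem 3). For scalar quadratic costs it has order $\overline\alpha\varepsilon^{-8/3}$ (Theorems 4 and 5).
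- With sampling step $\eta$ and positive semidefinite mixing matrices, it suffices that $\frac1{\alpha\gamma}>\frac1{8(\lambda_W+\lambda_A)}+2\eta$ (Theorem 6).

Proposition 1 adds a continuous-time guarantee for directed switching $W$, with $A$ still fixed and symmetric.

We treat the algorithm as a feedback system, as in [9], [10], and Lemma 1 is a form of the classical circle criterion. Lemma 3 uses a known refinement of the Cauchy–Schwarz inequality [12]. The constant $8$ is related to the classical lower bound $-1/8$ on the symmetric part of a product of two positive semidefinite contractions [11].

**General Notations:** $\mathbf 1$ is the all-ones vector, $\mathrm i$ is the imaginary unit, and $^*$ is the conjugate transpose. An $n\times n$ matrix acts on $\mathbb R^{nm}$ through its Kronecker product with $I_m$, and $s+P$ means $sI+P$. We split $x=\bar x+x_\perp$ into its consensus component and the orthogonal remainder. Finally, $\Pi=I-\mathbf 1\mathbf 1^\top/n$ and $\|x\|_P^2=x^*Px$.

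## II. Problem Statement

### A. Preliminaries

**Assumption 1.** The graph has $n\ge2$ nodes and is fixed, undirected and connected. Each link carries two positive weights $w_{ij}=w_{ji}$ and $a_{ij}=a_{ji}$.

Let $P$ and $Q$ be the positive semidefinite Laplacians of $W$ and $A$. In [1] they are written $-\overline W$ and $-\overline A$. Their smallest positive eigenvalues are $\lambda_W$ and $\lambda_A$. We put $\underline\lambda=\min\{\lambda_W,\lambda_A\}$.

The weights are *$\varepsilon$-matched* if $|w_{ij}-a_{ij}|\le\varepsilon\sqrt{w_{ij}a_{ij}}$ on every link. With $E=Q-P$, the Cauchy–Schwarz inequality over the links then gives
$$|x^*E\xi|\le\varepsilon\|x\|_P\|\xi\|_Q. \tag{1}$$

### B. Formulation

**Assumption 2.** Each $f_i:\mathbb R^m\to\mathbb R$ is convex with a globally $\gamma$-Lipschitz gradient, and $\sum_if_i$ has a unique minimizer.

Both assumptions are in force unless stated otherwise. With $F(x)=\sum_if_i(x_i)$, the dynamics is
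$$\partial x=-Px-\alpha y,\qquad \partial\big(y-\nabla F(x)\big)=-Qy. \tag{2}$$
In continuous time, $\partial=d/dt$ and we set $\eta=0$. In discrete time, $\partial z(k)=(z(k+1)-z(k))/\eta$ with $\eta>0$. The mixing matrices are then $I-\eta P$ and $I-\eta Q$, and the gradient step is $\eta\alpha$. We write $\kappa=\alpha\gamma$.

The sum $\sum_i(y_i-\nabla f_i(x_i))$ is conserved, and it must vanish for the limit to be optimal. We call an initial state *admissible* if this sum is zero. The standard choice $y(0)=\nabla F(x(0))$ is admissible, whereas the choice $y(0)=0$ in [1] need not be.

The dynamics *converges* if, from every admissible state, all $x_i$ tend to the minimizer and $y\to0$. An instance *diverges* if the trajectory with $y(0)=\nabla F(x(0))$ is unbounded for almost every $x(0)$, both in continuous time and for each $\eta>0$.

**Remark 1.** Multiplying $W$, $A$ and $\alpha$ by a common factor only rescales continuous time. It changes neither $\alpha/\overline\alpha$ nor $\varepsilon$. Every example below can therefore be scaled to have row sums below one, as [1] requires.

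## III. The Continuous-Time Model

### A. The Error Dynamics

Translate the minimizer to the origin and put $u=\alpha(\nabla F(x)-\nabla F(0))$. On an admissible trajectory, $u-\alpha y=Q\xi$ for a unique $\xi$ with $\bar\xi=0$. Then (2) becomes
$$\partial\bar x=-\bar u,\qquad \partial\xi=u_\perp-Q\xi,\qquad \partial x_\perp=-Px_\perp-\partial\xi. \tag{3}$$
The transfer matrix from $u$ to $-x$ is
$$G(s)=s(s+P)^{-1}(s+Q)^{-1}.$$
Let $\Gamma_\eta=\{s\ne0:\ 2\operatorname{Re}s+\eta|s|^2=0\}$. Apart from the origin, this is the imaginary axis if $\eta=0$ and the circle $|1+\eta s|=1$ otherwise. The next two lemmas cover both time models.

**Lemma 1.** *Let $\eta P\preceq I$, $\eta Q\preceq I$ and $\nu\ge\eta/2$. Suppose that $-\operatorname{Re}u^*G(s)u\le\nu\|u\|^2$ for all $s\in\Gamma_\eta$ and all complex $u\perp\mathbf 1$. If $\kappa\nu<1$, then (2) converges.*

*Proof.* Let $\langle\cdot,\cdot\rangle_T$ be the inner product integrated over $[0,T]$, or summed over $k<T$ with weight $\eta$. Co-coercivity [13, Theorem 2.1.5] gives $x^\top u\ge\|u\|^2/\kappa$ at all times.

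The $(\xi,x_\perp)$ subsystem of (3) is linear, causal and exponentially stable. Apply Parseval's identity to its input truncated at $T$, and bound the free response separately. This yields
$$\langle x_\perp,u_\perp\rangle_T\le\nu\|u_\perp\|_T^2+C(1+\|u\|_T), \tag{4}$$
with $C$ independent of $T$. The first equation of (3) gives
$$2\langle\bar x,\bar u\rangle_T=\|\bar x(0)\|^2-\|\bar x(T)\|^2+\eta\|\bar u\|_T^2. \tag{5}$$
Hence $(1/\kappa-\nu)\|u\|_T^2\le C'(1+\|u\|_T)$, so $u$ is square-integrable. It follows that $\xi$ and $x_\perp$ are square-integrable and tend to zero.

In (5), write $\langle\bar x,\bar u\rangle_T=\langle x,u\rangle_T-\langle x_\perp,u_\perp\rangle_T$. The first term is nondecreasing in $T$ and the second converges. Thus $\|\bar x(T)\|$ has a finite limit. Along some sequence of times tending to infinity, $u\to0$ and $\bar x$ converges. At that limit all local gradients equal their values at the origin, so the limit is the unique minimizer. Therefore $x\to0$, and then $u\to0$ and $y\to0$. ∎

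**Lemma 2.** *Let $K=\operatorname{blockdiag}[K_i]$ with $0\preceq K_i\preceq\kappa I$. Suppose that $(s+Q)(s+P)+sK$ is singular for some $\operatorname{Re}s>0$. Equivalently, suppose that $u=-KG(s)u$ for such an $s$ and some $u\neq0$. Then, for every $\alpha\ge\kappa/\gamma$, some strongly convex quadratic costs satisfying Assumption 2 make (2) diverge.*

*Proof.* The equivalence follows by setting $x=-G(s)u$. Replace $K$ by $(1-\mu)K+\mu\kappa I$. For small $\mu>0$, a root $s$ with positive real part persists. Take $f_i(x_i)=x_i^\top K_ix_i/(2\alpha)$. In the variables $x$ and $z=\alpha y-Kx$, the dynamics is
$$\partial x=-(P+K)x-z,\qquad \partial z=-QKx-Qz,$$
and $s$ is an eigenvalue. A left eigenvector $(l_1,l_2)$ has $l_1\ne0$, since otherwise $l_2^\top(s+Q)=0$. As $z(0)=0$, the quantity $l_1^\top x+l_2^\top z$ starts at a nonzero value for almost every $x(0)$. It grows like $e^{st}$ or $(1+\eta s)^k$. ∎

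### B. Proof of Convergence

The matrices $P$ and $Q$ need not share eigenvectors. The next lemma replaces diagonalization by two Rayleigh quotients, taken at different vectors.

**Lemma 3.** *Let $s\ne0$ be such that $s+P$ and $s+Q$ are invertible. Let $u\perp\mathbf 1$ and $x=-G(s)u$, with $\|x\|=1$. There are $p\in[\lambda_W,\|P\|]$ and $q\in[\lambda_A,\|Q\|]$ such that $\zeta=(s+p)(s+q)/s$ satisfies*
$$|\zeta|\le\|u\|,\qquad \operatorname{Re}x^*u\le\|u\|-|\zeta|-\operatorname{Re}\zeta. \tag{6}$$

*Proof.* Put $v=-(s+P)x$, so that $u=(s+Q)v/s$. Both $x$ and $v$ are orthogonal to $\mathbf 1$. Define $p=x^*Px$ and $q=v^*Qv/\|v\|^2$. Then
$$x^*v=-(s+p),\qquad v^*u=\frac{s+q}{s}\|v\|^2.$$
The orthogonal projection $V$ onto $v$ therefore satisfies $x^*Vu=-\zeta$. Consequently,
$$|\zeta|+|x^*u+\zeta|\le\|Vx\|\|Vu\|+\|(I-V)x\|\|(I-V)u\|\le\|u\|,$$
which implies (6). ∎

**Theorem 1.** *The continuous-time dynamics converges whenever*
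$$0<\alpha<\frac{8(\lambda_W+\lambda_A)}{\gamma}.$$

*Proof.* For imaginary $s$ we have $|\zeta|\ge\operatorname{Re}\zeta=p+q$. By (6),
$$-\operatorname{Re}u^*G(s)u=\operatorname{Re}x^*u\le\|u\|-2(p+q)\le\frac{\|u\|^2}{8(p+q)}.$$
By homogeneity, Lemma 1 applies with $\nu=1/(8(\lambda_W+\lambda_A))$. ∎

### C. Bounding $\alpha$ from Above

In the extremal example, each weight matrix has one bottleneck. The two bottlenecks disagree about two nodes, and those nodes carry the curvature.

**Theorem 2.** *Let $a,b>0$ satisfy $3(a+b+ab)<1$. There are weights on eight nodes, with row sums below one, $\lambda_W=a$, $\lambda_A=b$ and $\|P\|=\|Q\|=1$, that have the following property. Whenever*
$$\alpha\gamma>\frac{8(a+b+2ab)}{1-3(a+b+ab)}, \tag{7}$$
*some scalar strongly convex quadratic costs make (2) diverge.*

*If the weights are not normalized, a divergent eight-node instance exists for every prescribed $\lambda_W,\lambda_A>0$ and every $\alpha>8(\lambda_W+\lambda_A)/\gamma$.*

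*Proof.* Define
$$g_1=\tfrac1{\sqrt2}(1,-1,0,0,0,0,0,0)^\top,\qquad g_2=\tfrac1{\sqrt6}(0,0,1,1,1,-1,-1,-1)^\top.$$
The unit vectors $v_\pm=(\pm g_1+\sqrt3g_2)/2$ are orthogonal to $\mathbf 1$, and all their entries have modulus $1/\sqrt8$. Set
$$P=\Pi-(1-a)v_+v_+^\top,\qquad Q=\Pi-(1-b)v_-v_-^\top.$$
Then $P$ is a Laplacian of the complete graph, with weights $(2-a)/8$ and $a/8$. The weights at each node sum to $(6+a)/8$, and the distinct eigenvalues are $0,a,1$. The same holds for $Q$ with $b$.

Let $K_1=K_2=\kappa$, and let $K_i=0$ otherwise. The span of $g_1,g_2$ is invariant under $P$, $Q$ and $K$. In this basis, $K=\operatorname{diag}(\kappa,0)$ and
$$P_{22}=\tfrac{1+3a}4,\quad Q_{22}=\tfrac{1+3b}4,\quad P_{12}Q_{12}=-\tfrac3{16}(1-a)(1-b).$$
On this span, the determinant of $(s+Q)(s+P)+sK$ is
$$(s+a)(s+b)(s+1)^2+\kappa s\big[(s+P_{22})(s+Q_{22})+P_{12}Q_{12}\big].$$
Its coefficient of $s$ equals
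$$a+b+2ab-\tfrac\kappa8\big(1-3(a+b+ab)\big),$$
which is negative under (7). A real monic polynomial with all roots in the closed left half-plane has no negative coefficient. Hence Lemma 2 applies.

For the last claim, take $a=\lambda_W/\Lambda$ and $b=\lambda_A/\Lambda$, and multiply all weights by $\Lambda$. The threshold (7) is multiplied by $\Lambda$, and it tends to $8(\lambda_W+\lambda_A)$ as $\Lambda\to\infty$. ∎

## IV. Nearly Equal Weights

The two weight matrices in Theorem 2 differ greatly on some links. We now find how quickly the limit grows as they approach each other.

For imaginary $s\neq0$ and $u\perp\mathbf 1$, put $x=-G(s)u$ and $\xi=(s+Q)^{-1}u$. Then $\xi=-x-Px/s$, and so $\operatorname{Re}x^*(s\xi)=\operatorname{Re}x^*P\xi=-\|x\|_P^2$. Since $u=(s+P+E)\xi$, we obtain
$$\operatorname{Re}x^*u=-2\|x\|_P^2+\operatorname{Re}x^*E\xi. \tag{8}$$
Both convergence proofs start from (8). Both counterexamples use the following lemma.

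**Lemma 4.** *Let $r_\tau$ be real, with $r_\tau\to r_0>0$ as $\tau\downarrow0$, and let $\sigma_0=\mathrm i/\sqrt{r_0}$. Consider analytic functions of the form*
$$\sigma^{-1}+r_\tau\sigma+\tau\Psi(\sigma)+o(\tau),$$
*uniformly in a neighborhood of $\sigma_0$, where $\Psi$ is analytic. If $\operatorname{Re}\Psi(\sigma_0)<0$, then for small $\tau$ they have a zero with positive real part.*

*Proof.* Substitute $\sigma=\mathrm i/\sqrt{r_\tau}+\tau\mu$ and divide by $\tau$. The result tends locally uniformly to $2r_0\mu+\Psi(\sigma_0)$, whose zero has positive real part. Apply Hurwitz's theorem. ∎

### A. Vector States

**Theorem 3.** *(i) For $\varepsilon$-matched weights and any $m$, the continuous-time dynamics converges if $0<\alpha<8\overline\alpha\varepsilon^{-2}$.*

*(ii) There is an absolute constant $C$ with the following property. For every $m\ge2$ and every sufficiently small $\varepsilon>0$, some instance with $\varepsilon$-matched weights and strongly convex quadratic costs diverges at $\alpha=C\overline\alpha\varepsilon^{-2}$.*

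*Proof.* (i) By (1) and (8), $\operatorname{Re}x^*u\le\varepsilon^2\|\xi\|_Q^2/8$. Moreover, $\lambda_A\|\xi\|_Q^2\le\|Q\xi\|^2\le\|u\|^2$. Apply Lemma 1 with $\nu=\varepsilon^2/(8\underline\lambda)$.

(ii) It suffices to treat $m=2$, since further coordinates can be left uncoupled. Give every pair of $n\ge7$ nodes the weight $1/n$ in both matrices. Label six nodes by $l\in\mathbb Z_6$. To the link $(l,l+1)$, add $1-(-1)^l\delta$ in $W$ and $1+(-1)^l\delta$ in $A$. For small $\delta>0$ the weights are $3\delta$-matched, and $\lambda_W=\lambda_A=1$.

Let $d_l=(\cos\frac{\pi l}3,\sin\frac{\pi l}3)^\top$. Set $K_l=\kappa d_ld_l^\top$ at the three even nodes of this hexagon, and $K_i=0$ elsewhere. With $\chi=e^{\mathrm i\pi/3}$, take $u$ supported on those three nodes and given by
$$u_l=\chi^ld_l=\tfrac12(1,\mathrm i)^\top+\tfrac12\chi^{2l}(1,-\mathrm i)^\top.$$
We compute the action of $G(s)$ on the two scalar patterns in this formula.

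Put $\tau=\sqrt{6/n}$. The indicator of the even nodes is half the sum of the hexagon's indicator and its alternating vector. The alternating vector has eigenvalue $5$ for both $P$ and $Q$. The hexagon's indicator is $\tau^2\mathbf 1$ plus a common eigenvector with eigenvalue $1$. At the even nodes, $G(s)$ therefore multiplies the first pattern by
$$G_0=\frac12\left[\frac{\tau^2}s+\frac{(1-\tau^2)s}{(s+1)^2}+\frac s{(s+5)^2}\right].$$
The restrictions of $(\chi^{2l})$ to the even and to the odd nodes span an invariant plane. With $z=1+\mathrm i\sqrt3\delta$, the Laplacians act on it as
$$P=\begin{pmatrix}3&z\\ z^*&3\end{pmatrix},\qquad Q=\begin{pmatrix}3&z^*\\ z&3\end{pmatrix}.$$
At the even nodes, the second pattern is thus multiplied by
$$G_2=s\,\frac{(s+3)^2+z^2}{\big((s+3)^2-|z|^2\big)^2}.$$
Since $d_l^\top(1,\pm\mathrm i)^\top=\chi^{\pm l}$, the equation $u=-KG(s)u$ reduces to $4/\kappa+2G_0+2G_2=0$.

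Choose $\kappa=\tau^{-2}$, $\delta=\beta\tau$ and $s=\tau\sigma$. After division by $\tau$, the equation reads
$$\frac1\sigma+r_0\sigma+\tau\Big[4-c\sigma^2+\frac{\sqrt3}{16}\beta\,\mathrm i\sigma\Big]+O(\tau^2)=0.$$
Here $r_0=1+\frac1{25}+\frac5{16}$, and $c$ is a real constant independent of $\beta$. At $\sigma=\mathrm i/\sqrt{r_0}$, the bracket equals $4+c/r_0-\sqrt3\beta/(16\sqrt{r_0})$. Fix $\beta$ so that this is negative. Lemmas 4 and 2 give divergence for all large $n$. The least $n$ with $3\beta\tau\le\varepsilon$ has $\kappa=O(\varepsilon^{-2})$. ∎

### B. Scalar Quadratic Costs

In the last example, the network average rotates in the plane. A scalar average cannot rotate, and this yields an additional identity.

**Theorem 4.** *Let $m=1$, let the costs be quadratic, and let the weights be $\varepsilon$-matched. The continuous-time dynamics converges if*
$$0<\alpha\le\frac{\overline\alpha}{256}\,\varepsilon^{-8/3}.$$

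*Proof.* Scale so that $\underline\lambda=1$. By Theorem 1 we may assume $\kappa\ge1$. The hypothesis says that $\theta:=\varepsilon\kappa^{3/8}\le1/8$. In particular, $\varepsilon\le1/8$ and $P\preceq2Q$.

System (3) is linear, with $u=Kx$, $0\preceq K\preceq\kappa I$ and $\mathbf 1^\top K\mathbf 1>0$. By Theorem 1, it is Hurwitz when $K$ is scaled down sufficiently. By continuity, it suffices to exclude imaginary eigenvalues for all such $K$. A zero eigenvalue would give $Px=0$ and $\mathbf 1^\top Kx=0$, hence $x=\xi=0$.

Suppose that $s=\mathrm i\omega$ is an eigenvalue, with $\omega>0$. Its eigenvector has $x\ne0$, and we normalize it by
$$2\|x\|_P^2+x^*Kx=1.$$
Since $\bar u=-s\bar x$, the consensus component contributes nothing to $\operatorname{Re}x^*u$. Thus (8) becomes
$$1=\operatorname{Re}x^*E\xi. \tag{9}$$
We have $\|Q\xi\|\le\|u\|\le\sqrt\kappa$. Taking inverses on $\mathbf 1^\perp$ and using $\xi=-x_\perp-Px/s$, we also have
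$$\|\xi\|_{Q^{-1}}\le\sqrt2\|\xi\|_{P^{-1}}\le\sqrt2(1+1/\omega)\|x\|_P\le1+1/\omega.$$
Hölder's inequality in the eigenbasis of $Q$ gives
$$\|\xi\|_Q\le\|\xi\|_{Q^{-1}}^{1/3}\|Q\xi\|^{2/3}\le\big((1+1/\omega)\kappa\big)^{1/3}. \tag{10}$$
If $\omega\ge1$, then (1), (9) and (10) give $1\le\varepsilon(2\kappa)^{1/3}\le2\theta$, a contradiction.

Now let $\omega<1$. Because $m=1$, we can choose the phase of the eigenvector so that $\mathbf 1^\top x$ is real. Write $x=x_R+\mathrm ix_I$ and $\xi=\xi_R+\mathrm i\xi_I$, so that $x_I\perp\mathbf 1$. From (3),
$$\omega\xi_I=Px_R-\omega x_I,\qquad Px_I=-\omega\big((x_R)_\perp+\xi_R\big),\qquad (Kx_R)_\perp=Q\xi_R-\omega\xi_I. \tag{11}$$
Multiply the third equation by $x_I^\top$ and substitute the first two. With $X=\sqrt\omega\|\xi_R\|$, this gives
$$X^2=-x_I^\top(K+P)x_R+\omega\|x_I\|^2-\omega(x_R)_\perp^\top\xi_R+x_I^\top E\xi_R. \tag{12}$$
The first two terms sum to at most $\frac12x^*Kx+\frac32\|x\|_P^2\le1$. The third is at most $X$.

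For the fourth term, note that $\|x\|_P\le\|(s+P)x_\perp\|=\omega\|\xi\|\le\omega\sqrt\kappa$. Hence
$$\|x\|_P\le\min\{1,\omega\sqrt\kappa\}\le\omega^{1/4}\kappa^{1/8},\qquad \|\xi_R\|_Q^2\le\|\xi_R\|\|Q\xi_R\|\le X\sqrt{\kappa/\omega}.$$
Together these give
$$\varepsilon\|x\|_P\|\xi_R\|_Q\le\theta\sqrt X. \tag{13}$$
So (12) implies $X^2\le1+X+\theta\sqrt X$, and therefore $X\le2$.

The second equation of (11) now gives $\|x_I\|_P\le\|Px_I\|\le3\sqrt\omega$. By (9), (10) and (13),
$$1=x_R^\top E\xi_R+x_I^\top E\xi_I\le\sqrt2\,\theta+3\varepsilon\sqrt\omega\,(2\kappa/\omega)^{1/3}\le6\theta<1.$$
This contradiction completes the proof. ∎

The exponent $8/3$ is attained by a network with three scales: two hubs, two medium clusters, and one very large cluster without curvature.

**Theorem 5.** *There is an absolute constant $C$ with the following property. For every sufficiently small $\varepsilon>0$, some instance with $\varepsilon$-matched weights and scalar strongly convex quadratic costs diverges at $\alpha=C\overline\alpha\varepsilon^{-8/3}$.*

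*Proof.* *Step 1: the network.* For a large integer $\ell$, put
$$h=1/\ell,\qquad n=2\ell^5,\qquad \kappa=h^{-4},\qquad \delta=10h^{3/2}.$$
There are two hubs labeled $\pm$, two sets $\mathcal C,\mathcal D$ of $2\ell$ nodes each, and a set $\mathcal B$ of $N=n-4\ell-2$ nodes. Every pair of a type listed below is linked.

| Pair | Weight in $W$ |
|---|---|
| $\mathcal B$–$\mathcal B$ | $1/N$ |
| $\mathcal B$–$\mathcal C$ | $7/N$ |
| $\mathcal C$–$\mathcal D$ | $1/(2\ell)$ |
| $\mathcal D$–hub $\pm$ | $1\pm\delta$ |
| $\mathcal B$–hub $\pm$ | $2\ell(1\mp\delta)/N$ |

The weights $A$ are obtained by replacing $\delta$ with $-\delta$, so the pair is $3\delta$-matched. Set $K_i=\kappa$ on $\mathcal C$ and at the hubs, and $K_i=0$ elsewhere.

To bound $\underline\lambda$, shift a real vector $x$ so that its mean on $\mathcal B$ is zero. In either Laplacian form, the first two link types contribute at least $\sum_{\mathcal B\cup\mathcal C}x_i^2$. The hub links contribute at least $1-\delta$ times
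$$\sum_\pm\sum_{i\in\mathcal D}\big[(x_i-x_\pm)^2+x_\pm^2\big].$$
This sum dominates both $\sum_{\mathcal D}x_i^2$ and $2\ell(x_+^2+x_-^2)$. Hence $\underline\lambda\ge1/2$ for large $\ell$.

*Step 2: reduction.* Vectors that are constant on each of $\mathcal B,\mathcal C,\mathcal D$ form an invariant subspace. Describe such a vector by $x_{\mathcal B}$ and
$$\mathsf x=\Big(x_{\mathcal C},\,x_{\mathcal D},\,\tfrac{x_++x_-}2,\,\tfrac{x_+-x_-}2\Big)^\top.$$
Put $\mathsf e=(1,1,1,0)^\top$ and $\hat x=\mathsf x-x_{\mathcal B}\mathsf e$. For real vectors, $\|x\|^2=Nx_{\mathcal B}^2+2\ell\,\mathsf x^\top M\mathsf x$ and $x^\top Px=2\ell\,\hat x^\top S_\delta\hat x$, where
$$M=\operatorname{diag}(1,1,h,h),\qquad S_\delta=\begin{pmatrix}8&-1&0&0\\-1&3&-2&-2\delta\\0&-2&4&0\\0&-2\delta&0&4\end{pmatrix}.$$
It follows that $\widehat{Px}=\tilde M^{-1}S_\delta\hat x$ and $\widehat{Qx}=\tilde M^{-1}S_{-\delta}\hat x$, with
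$$\tilde M=\big(I+\tfrac{2\ell}NM\mathsf e\mathsf e^\top\big)^{-1}M=(I+O(h^4))M.$$
Let $u$ lie in this subspace and vanish on $\mathcal B$. Put $\phi=M\mathsf u$ and $x=-G(s)u$. For small $s\ne0$,
$$\hat x=-s\big(R+O(h^4)\big)\phi,\qquad R=(sM+S_\delta)^{-1}M(sM+S_{-\delta})^{-1}.$$
The identity $s\mathbf 1^\top x=-\mathbf 1^\top u$ gives $x_{\mathcal B}=-h^4(\mathsf e^\top\phi/s+\mathsf e^\top M\hat x)$.

The condition $u=Kx$ means that $\phi_2=0$ and that $\mathsf x=h^4M^{-1}\phi$ in coordinates $1,3,4$. With $s=h^2\sigma$, it has a nonzero solution exactly when the principal submatrix on those coordinates of
$$Z=h^2M^{-1}+\sigma^{-1}\mathsf e\mathsf e^\top+\sigma R+O(h^4) \tag{14}$$
is singular. All error terms are analytic in $\sigma$ and uniform near $\sigma_0=\mathrm i\sqrt{45}$.

*Step 3: the entries of $R$.* The matrix $R$ is analytic in $(s,h,\delta)$ near zero, with real Taylor coefficients. Changing the sign of $\delta$ transposes $R$, and it also conjugates $R$ by $\operatorname{diag}(1,1,1,-1)$. Thus the leading $3\times3$ block is symmetric and even in $\delta$, and $R_{44}$ is even. For $j\le3$, the entry $R_{4j}=-R_{j4}$ is odd.

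At $h=\delta=0$, the third row and column of $R$ are half of the second row and column. The leading $2\times2$ block is $(s+T)^{-2}$, where
$$T=\begin{pmatrix}8&-1\\-1&2\end{pmatrix},\qquad T^{-2}=\frac1{45}\begin{pmatrix}1&2\\2&13\end{pmatrix},\qquad (T^{-3})_{11}=\frac4{675}.$$
Let $e_j$ be the coordinate vectors and put $g=e_3-e_1$. Let $r=\frac1{45}+O(h)$ be the real value of $R_{11}$ at $s=0$. Since $s=O(h^2)$ and $\delta^2=O(h^3)$, there is a real constant $\rho$ such that
$$R_{11}=r-\tfrac8{675}h^2\sigma+O(h^3),\qquad g^\top Re_1=\rho h+O(h^2),\qquad g^\top Rg=\tfrac1{20}+O(h).$$
The last row of $(sM+S_\delta)R=M(sM+S_{-\delta})^{-1}$ gives $(4+sh)R_{41}=2\delta R_{21}+O(h\delta)$. Also, $R_{44}=h/(4+sh)^2$ at $\delta=0$. Therefore
$$R_{41}=\tfrac\delta{45}+O(h\delta),\qquad R_{44}=\tfrac h{16}+O(h^3).$$

*Step 4: the unstable root.* In the basis $e_1,\ g,\ e_4/\sqrt h$, the bilinear form (14) has the matrix
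$$\begin{pmatrix}
\frac1\sigma+r\sigma+h^2\big(1-\frac{8\sigma^2}{675}\big)+O(h^3)&\rho\sigma h+O(h^2)&-\frac29\sigma h+O(h^2)\\[2pt]
\rho\sigma h+O(h^2)&\frac\sigma{20}+O(h)&O(h)\\[2pt]
\frac29\sigma h+O(h^2)&O(h)&1+\frac\sigma{16}+O(h)
\end{pmatrix}.$$
Eliminating the invertible lower $2\times2$ block leaves $\sigma^{-1}+r\sigma+h^2\Psi(\sigma)+O(h^3)$, where
$$\Psi(\sigma)=1-\frac{8\sigma^2}{675}-20\rho^2\sigma+\frac{4\sigma^2}{81(1+\sigma/16)}.$$
At $\sigma_0$ the term containing $\rho$ is imaginary, so
$$\operatorname{Re}\Psi(\sigma_0)=\frac{23}{15}-\frac{20}9\cdot\frac{256}{301}<0.$$
Lemma 4, with $\tau=h^2$, and Lemma 2 give divergence for all large $\ell$. The least $\ell$ with $3\delta\le\varepsilon$ has $\kappa=\ell^4=O(\varepsilon^{-8/3})$. Since $\underline\lambda\ge1/2$, the theorem follows. ∎

## V. The Discrete-Time Model and Dynamic Networks

### A. Discrete-Time Version

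By Lemma 2, all the examples above diverge for every sampling step. Conversely, discretization adds only one term to the condition of Theorem 1.

**Theorem 6.** *Let $\eta>0$, and let $I-\eta P$ and $I-\eta Q$ be positive semidefinite. The discrete-time dynamics converges whenever*
$$\frac1{\alpha\gamma}>\frac1{8(\lambda_W+\lambda_A)}+2\eta.$$

*Proof.* Absorb $\eta$ into $P$, $Q$ and $\alpha$, so that $\eta=1$. Take $s\in\Gamma_1$ and apply Lemma 3, in which now $p,q\le1$. Put $c=p+q$ and $\nu=\frac1{8c}+2$. Since $c\ge\lambda_W+\lambda_A$, Lemma 1 and (6) reduce the theorem to
$$Y-|\zeta|-\operatorname{Re}\zeta\le\nu Y^2\quad\text{for all }Y\ge|\zeta|. \tag{15}$$

On $\Gamma_1$ we have $\operatorname{Re}\zeta=c-d$, where $2d=|s|^2+pq$. Moreover, $|s|\le2$ and $|s+p|^2=(1-p)|s|^2+p^2$. Hence
$$|s+p|\ge p,\qquad |s+p|\ge(1-p/2)|s|\ge\frac{|s|}{1+p},$$
and likewise for $q$. With $B=(1+p)(1+q)\le1+3c/2$, these bounds give $|s|\le B|\zeta|$ and $pq\le B|\zeta|^2$. As $c\le2$,
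$$2d\le(B^2+B)|\zeta|^2\le(2+9c)|\zeta|^2. \tag{16}$$

Suppose first that $|\zeta|\le\frac1{2\nu}=\frac{4c}{1+16c}$. By (16),
$$|\zeta|+\operatorname{Re}\zeta\ge2c-2d\ge2c-\frac{32c^2}{1+16c}=\frac1{4\nu},$$
and (15) follows by completing the square.

Otherwise, $\nu Y^2-Y$ increases for $Y\ge|\zeta|$, so it suffices to prove $-\operatorname{Re}\zeta\le2|\zeta|^2$. This is immediate if $|\zeta|\ge1/2$. If $|\zeta|<1/2$, then (16) gives
$$d-c\le|\zeta|^2+c\big(\tfrac92|\zeta|^2-1\big)\le\big(1+\tfrac c2\big)|\zeta|^2\le2|\zeta|^2.\qquad∎$$

**Remark 2.** The normalized network of Theorem 2 satisfies the hypothesis of Theorem 6 with $\eta=1$. For two symmetric positive semidefinite mixing matrices with spectral gaps $a,b\to0$, the worst-case limit on the gradient step is therefore
$$\frac{8(a+b)}\gamma\big(1+O(a+b)\big).$$
For $a=b=0.01$, the formulas give the following values.

| Statement | Range of $\alpha\gamma$ |
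|---|---|
| Range certified by [8, Theorem 6], $\eta=1$ | at most $0.00005$ |
| Rule of [1] | below $0.01$ |
| Convergence with $\eta=1$ (Theorem 6) | up to $0.121$ |
| Convergence in continuous time (Theorem 1) | below $0.16$ |
| Divergent instance (Theorem 2) | from $0.172$ |

### B. Link Removal and Switching

**Remark 3.** Suppose that finitely many bidirectional links fail, that the graph stays connected, and that no weight is redesigned. Admissibility, $\varepsilon$-matching and the semidefiniteness in Theorem 6 are all preserved. After the last failure, each convergence theorem therefore applies with the connectivities of the surviving graph.

If only the tracking weights are fixed and symmetric, one of the two terms in Theorem 1 remains available.

**Proposition 1.** *Let Assumption 2 hold, and let $A$ be fixed, symmetric and connected. Let $P(t)$ be piecewise-constant Laplacians of weight-balanced digraphs, with $x^\top P(t)x\ge\lambda\|x_\perp\|^2$ for all real $x$ and all $t$. Then the continuous-time dynamics converges if $0<\alpha<8\lambda/\gamma$. The constant $8$ cannot be increased.*

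*Proof.* Balance ensures that (3) still holds, and its $(\xi,x_\perp)$ subsystem is uniformly exponentially stable. For $U=\|x_\perp\|^2+\xi^\top Q\xi/(4\lambda)$,
$$\begin{aligned}\dot U&\le-2\lambda\|x_\perp\|^2-2x_\perp^\top\dot\xi+\frac{\dot\xi^\top(u_\perp-\dot\xi)}{2\lambda}\\
&=\frac{\|u_\perp\|^2}{8\lambda}-x_\perp^\top u_\perp-\frac{\|u_\perp-2\dot\xi-4\lambda x_\perp\|^2}{8\lambda}.\end{aligned}$$
Integration gives (4) with $\nu=1/(8\lambda)$, and the rest of the proof of Lemma 1 is unchanged. Sharpness follows from Theorem 2 with $\lambda_W=\lambda$ and $\lambda_A\to0$. ∎

## VI. Conclusions and Future Directions

Over fixed undirected networks with smooth convex costs, the continuous-time rule of [1] can be raised from $\min\{\lambda_W,\lambda_A\}/\gamma$ to $8(\lambda_W+\lambda_A)/\gamma$. No rule based only on these three numbers can go further. If the weights are also $\varepsilon$-matched with $\varepsilon$ small, the best possible gain over [1] has order $\varepsilon^{-2}$ for vector states and $\varepsilon^{-8/3}$ for scalar quadratic costs.

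For scalar nonquadratic costs, our results place the exponent between $2$ and $8/3$ without determining it. We have also not found the best constants in Section IV, or convergence rates near the limit. The case in which both weight matrices are directed or switch forever is outside the scope of this paper.

## References

[1] M. Doostmohammadian, W. Jiang, M. Liaquat, A. Aghasi, and H. Zarrabi, "Discretized distributed optimization over dynamic digraphs," arXiv:2311.07939, 2023.

[2] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, 2017.

[3] G. Carnevale, I. Notarnicola, L. Marconi, and G. Notarstefano, "Triggered gradient tracking for asynchronous distributed optimization," arXiv:2203.02210, 2022.

[4] A. Koloskova, T. Lin, and S. U. Stich, "An improved analysis of gradient tracking for decentralized machine learning," arXiv:2202.03836, 2022.

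[5] Q. Tian, L. Chai, and J. Xu, "Exact worst-case convergence rates of distributed gradient tracking methods," arXiv:2607.23601, 2026.

[6] S. A. Alghunaim, H. Cai, and A. H. Sayed, "On the spectral dependence of decentralized stochastic gradient tracking," arXiv:2611.07958, 2026.

[7] J. Xu, Y. Tian, Y. Sun, and G. Scutari, "Distributed algorithms for composite optimization: Unified framework and convergence analysis," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[8] A. S. Berahas, R. Bollapragada, and S. Gupta, "Balancing communication and computation in gradient tracking algorithms for decentralized optimization," arXiv:2303.14289, 2023.

[9] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[10] A. Sundararajan, B. Van Scoy, and L. Lessard, "Analysis and design of first-order distributed optimization algorithms over time-varying graphs," *IEEE Trans. Control Netw. Syst.*, vol. 7, 2020.

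[11] W. G. Strang, "Eigenvalues of Jordan products," *Amer. Math. Monthly*, vol. 69, 1962.

[12] S. S. Dragomir, *Advances in Inequalities of the Schwarz, Triangle and Heisenberg Type in Inner Product Spaces*. Nova Science, 2007.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
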